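# The Cost of Mixing Without Intermediate Decoding in Non-Uniform Demand Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-uniform demand problem, one source serves sinks with different max-flows, and each sink cares only about how many streams it decodes. Stream assignment attacks this problem without intermediate decoding. We ask how much rate this can cost. We study the larger class of mixing codes, in which the source encodes linearly and each intermediate node combines selected inputs with independent random coefficients, drawn from a large field and unknown to the source. Suppose that all sinks have max-flow at most $n$. If a separate scalar mixing code is used in each time period, the worst-case loss against unrestricted codes is exactly the harmonic number $H_n$. If nodes may mix across any number of periods, the worst-case loss is $\Theta(\log n)$. Both lower bounds hold on networks where a scalar linear code gives every sink its full max-flow.

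## I. Introduction

With network coding, a source can multicast to a set of sinks at the smallest of their max-flows [1]. The interior of the network needs almost no design for this, since random linear combinations suffice [2]. Each sink wants all of the data, so nothing that has been mixed has to be separated before it arrives.

The situation changes when the max-flows differ. A sink with one incoming edge learns no stream from a mixture of two. In the non-uniform demand problem of Cassuto and Bruck [3], each sink asks for a certain number of streams and accepts any selection. Koo and Gill [4] study *saturating* solutions, in which every sink receives its own max-flow. They assign streams to paths, record how overlapping paths contaminate one another, and reduce the assignment to graph coloring. Their method requires that no intermediate node remove contamination, and they expect this restriction to matter only in certain cases.

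In this work, we measure the restriction. Suppose that a network has a saturating solution. What fraction of its max-flow can every sink still receive if intermediate nodes only mix? We let the designer choose the paths, use any number of streams, precode linearly at the source, and vary the code over time. The coefficients at intermediate nodes, however, are independent and random, and the precoding may not depend on them.

Let $\Lambda=\{\lambda_1<\dots<\lambda_r\}$ be the set of max-flow values of the sinks, let $\lambda_0=0$, and put
$$H(\Lambda)=\sum_{i=1}^{r}\Big(1-\frac{\lambda_{i-1}}{\lambda_i}\Big).$$
If $\lambda_r\le n$, then $H(\Lambda)\le H_n=1+\frac12+\dots+\frac1n$, with equality for $\Lambda=\{1,\dots,n\}$. Time sharing among ordinary multicasts always delivers the fraction $1/H(\Lambda)$. We prove two converses, each for every $\Lambda$.

- There are networks with a saturating solution on which time sharing among scalar mixing codes delivers at most $(1+\varepsilon)/H(\Lambda)$, for any given $\varepsilon>0$ (Theorem 5).
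- There is a network with a saturating solution on which mixing codes of every block length deliver at most $150/H(\Lambda)$ (Theorem 9).

### A. Related Work

Chekuri, Fragouli and Soljanin [5] bound the fraction of max-flow that can be guaranteed in a general network, with examples of tightness (see the account in [4]). Our question compares two classes of codes on the same network. A network that is hard for all codes does not answer it. The time-sharing guarantee is not new; it is the accounting of priority encoding transmission [6].

Codes that mix but never cancel were studied for prescribed demands by Lun *et al.* [7] and Cui *et al.* [8], and we take the word "mixing" from this work. It is observed in [8] that mixing is weaker than linear coding, and that their basic formulation reduces to routing when demands are disjoint. Separations for prescribed demands do not carry over directly, since our sinks may settle for whichever streams are easiest to deliver. For nested demands, Kim *et al.* [9] give an algorithm in which intermediate nodes decode, and evaluate its rates by simulation. We know of no earlier determination of the worst-case loss of mixing codes for non-uniform demands.

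We borrow several tools. Treating coefficients as indeterminates is due to Koetter and Médard [10]. Our first construction iterates the combination network, which separates coding from routing [11]. Our second masks the data as in the two-server retrieval scheme of Chor *et al.* [12]. Braverman and He [13] use related locally decodable codes to obtain coding gaps in undirected networks.

### B. Outline of Paper

Section II defines mixing codes. Section III states the problem and proves two lemmas on what mixing can deliver. Section IV finds the exact loss for time sharing among scalar codes. Section V treats arbitrary block lengths and discusses the limits of our results.

## II. Notation and Definitions

A network $G$ is a directed acyclic multigraph with unit-capacity edges, a source $s$ without incoming edges, and a set of sinks. Sink $j$ has max-flow $n_j\ge1$ from $s$. The *profile* $\Lambda$ is the set of values $n_j$, and $n=\max\Lambda$.

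In a code of *length* $L$, each edge is replaced by $L$ parallel *packets*, each carrying one symbol. The source holds any finite number $m$ of independent uniform symbols, called *streams*.

**Definition 1.** If each sink $j$ decodes a fixed set of $d_j$ streams, the code *delivers the fraction* $\min_j d_j/(n_jL)$. By the cut-set bound, this is at most $1$. The code is *saturating* if it equals $1$.

**Definition 2.** A *mixing code* over a finite field $\mathbb F$ gives each packet $\sigma$ leaving the source an arbitrary vector $g_\sigma\in\mathbb F^m$. It gives each other packet $p$ a set $\pi(p)$ of packets entering the tail of $p$, and puts
$$g_p=\sum_{q\in\pi(p)}\xi_{qp}\,g_q ,$$
where the $\xi_{qp}$ are independent indeterminates. A sink decodes stream $i$ if the unit vector $e_i$ is in the span of its incoming vectors over $K=\mathbb F(\xi)$.

If the $\xi_{qp}$ are drawn uniformly from a growing extension of $\mathbb F$, then with probability tending to one all relevant ranks equal their values over $K$. Thus Definition 2 describes random linear coding with a chosen pattern of connections.

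Mixing codes include the decodable stream assignments of [4], whether or not they are saturating. In such an assignment, each sink has disjoint paths carrying distinct streams, and these paths are contaminated only by streams assigned to that sink. Let $\pi(p)$ be the set of predecessors of $p$ on all paths through it, and let each source packet combine the streams of the paths that start with it. Each sink then has a square linear system. Its determinant is a nonzero polynomial, as we see by setting the coefficients along that sink's paths to $1$ and all others to $0$. For large $\mathbb F$, the source coefficients can be fixed so that all these determinants remain nonzero.

All spans below are over $K$. For a set $P$ of packets, $V(P)$ is the span of their vectors.

**Definition 3.** A subspace of $K^m$ is *clean* if it is spanned by vectors in $\mathbb F^m$. The *clean part* $W(A)$ of a subspace $A$ is the span of $A\cap\mathbb F^m$.

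For a node $u$, let $V_u$ be the span of its incoming vectors, and write
$$v(u)=\dim V_u,\qquad w(u)=\dim W(V_u).$$
A sink $j$ decodes at most $w(j)$ streams.

We also record how packets depend on the set $\Sigma$ of source packets. Define $\tilde g_p\in K^\Sigma$ by the recursion of Definition 2, starting from $\tilde g_\sigma=e_\sigma$. The corresponding spans are $\tilde V(P)$ and $\tilde V_u$. The linear map $\Pi:e_\sigma\mapsto g_\sigma$ sends $\tilde g_p$ to $g_p$.

## III. The Rate Loss Problem

We compare three suprema of delivered fractions. The first, $\alpha(G)$, is over all codes. The second, $\alpha_{\rm blk}(G)$, is over mixing codes of all lengths. The third, $\alpha_{\rm ts}(G)$, is over time sharing among mixing codes of length one, with new streams in each period. Clearly $\alpha_{\rm ts}\le\alpha_{\rm blk}\le\alpha\le1$.

**Definition 4.** The *worst-case losses* for a profile $\Lambda$ are
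$$\rho_{\rm ts}(\Lambda)=\sup_G\frac{\alpha(G)}{\alpha_{\rm ts}(G)},\qquad \rho_{\rm blk}(\Lambda)=\sup_G\frac{\alpha(G)}{\alpha_{\rm blk}(G)},$$
where $G$ ranges over networks with profile $\Lambda$.

**Lemma 1.** *Every network with profile $\Lambda$ has $\alpha_{\rm ts}(G)\ge1/H(\Lambda)$. Hence $\rho_{\rm blk}(\Lambda)\le\rho_{\rm ts}(\Lambda)\le H(\Lambda)$.*

*Proof.* In a fraction $(1-\lambda_{i-1}/\lambda_i)/H(\Lambda)$ of the periods, assign the same $\lambda_i$ new streams to $\lambda_i$ disjoint paths of every sink with $n_j\ge\lambda_i$. This assignment is decodable. A sink with max-flow $\lambda_k$ receives rate $\sum_{i\le k}(\lambda_i-\lambda_{i-1})/H(\Lambda)=\lambda_k/H(\Lambda)$. ∎

Our converses come from differentiating a decoding equation with respect to the coefficients. We apply the partial derivatives of $K$ to vectors coordinate by coordinate. They map every clean subspace into itself, because they vanish on $\mathbb F^m$.

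The first lemma says that whoever extracts clean data from some outputs of a node can also reconstruct inputs of that node which contain this data.

**Lemma 2.** *In a mixing code, let $P$ be a set of packets leaving a node $u\ne s$. There is a set $Q$ of packets entering $u$ with*
$$W(V(P))\subseteq V(Q)\subseteq V(P).$$

*Proof.* Let $Q$ consist of the packets entering $u$ whose vectors lie in $V(P)$. Take $y=\sum_{p\in P}c_pg_p$ in $W(V(P))$. Fix $p$ with $c_p\neq0$ and $q\in\pi(p)$, and put $\partial=\partial/\partial\xi_{qp}$. By acyclicity, no vector entering $u$ involves $\xi_{qp}$. Therefore
$$\partial y=\sum_{p'\in P}(\partial c_{p'})g_{p'}+c_pg_q .$$
Both $\partial y$ and the sum lie in $V(P)$, so $q\in Q$. Thus $g_p\in V(Q)$ whenever $c_p\ne0$, and $y\in V(Q)$. ∎

The second lemma traces clean data back to the source.

**Lemma 3.** *In a mixing code, let $P$ be any set of packets, and put $V=V(P)$ and $W=W(V)$.*

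(a) *If $a\in\tilde V(P)$ and $\Pi a\in W$, then $g_\sigma\in W$ for every $\sigma$ with $a(\sigma)\ne0$.*

(b) *If $R\subseteq\Sigma$ and $g_\sigma\notin V$ for all $\sigma\in R$, then the projection of $\tilde V(P)$ to the coordinates $R$ has dimension at most $\dim V-\dim W$.*

(c) *Let $P=P_1\cup\dots\cup P_k$, where the spaces $\tilde V(P_i)$ are supported on disjoint subsets of $\Sigma$. If $y_i\in V(P_i)$ and $\sum_i y_i\in W$, then every $y_i$ lies in $W$.*

*Proof.* (a) Since $g_\sigma\in\mathbb F^m$, it suffices to show $g_\sigma\in V$. This is clear if $\sigma\in P$, so assume otherwise. Put
$$\partial=\sum_{p:\,\sigma\in\pi(p)}\xi_{\sigma p}\frac{\partial}{\partial\xi_{\sigma p}}.$$
For $p\ne\sigma$, the coordinate $\tilde g_p(\sigma)$ is a linear form in the variables appearing in $\partial$, and the other coordinates of $\tilde g_p$ do not involve them. Hence $\partial g_p=\tilde g_p(\sigma)g_\sigma$. Writing $a=\sum_{p\in P}c_p\tilde g_p$, we get
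$$\partial(\Pi a)=\sum_{p\in P}(\partial c_p)g_p+a(\sigma)g_\sigma .$$
The left side lies in $W$, so $g_\sigma\in V$.

(b) By (a), the projection vanishes on the kernel of the map $\tilde V(P)\to V/W$ induced by $\Pi$.

(c) Write $y_i=\Pi a_i$ with $a_i\in\tilde V(P_i)$. The supports are disjoint, so the support of each $a_i$ lies in that of $\sum_i a_i$. Apply (a) to this sum. ∎

## IV. The Exact Loss of Time-Shared Scalar Codes

We first build a multicast network that wears down the structure in a scalar mixing code. At almost every exit, the data will form a single block that can be decoded only by a sink able to receive all of it.

---

**Algorithm 1: Iterated combination network**

**Require:** A profile $\Lambda$ with maximum $n$, and a depth $T$. Let $N=n2^n$.

1. Join $s$ to a *junction* of depth $0$ by $n$ parallel edges.
2. Join each junction $u$ of depth less than $T$ to $N$ new relays, by one edge each. For each set of $n$ of these relays, create a *child* junction of $u$, with one incoming edge from each relay in the set.
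3. For each junction of depth $T$ and each $\lambda\in\Lambda$, attach a new sink by $\lambda$ parallel edges.

---

Fix a mixing code of length one. Call a subspace *useful at* a junction $u$ if it is spanned by some of the vectors entering $u$ and has nonzero clean part. Let $\kappa(u)$ be the least dimension of a useful subspace, or $n+1$ if there is none. Call $u$ *settled* if $\kappa(u)\ge v(u)$.

**Lemma 4.** *Every child $u'$ of a junction $u$ has $v(u')\le v(u)$ and $\kappa(u')\ge\kappa(u)$. If $u$ has depth less than $T$ and is not settled, then one of these inequalities is strict for some child.*

*Proof.* Each vector entering $u'$ is a multiple, possibly zero, of a vector leaving $u$. This gives the first inequality. It also shows, by Lemma 2, that every useful subspace at $u'$ contains a useful subspace at $u$. This gives the second.

Suppose that $\kappa(u)<v(u)$. Let $U_1,\dots,U_k$ be the useful subspaces at $u$ of dimension $\kappa(u)$, so $k\le2^n$. If some $U_i$ contains the vectors sent to $n$ of the relays, then the corresponding child has $v(u')\le\kappa(u)<v(u)$.

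Otherwise, at least $N-(n-1)2^n\ge n$ relays receive vectors outside every $U_i$. Let $u'$ be the child of $n$ such relays. A useful subspace at $u'$ contains one of their vectors, so it is not one of the $U_i$. But it contains a useful subspace at $u$. Its dimension therefore exceeds $\kappa(u)$, and $\kappa(u')>\kappa(u)$. ∎

**Theorem 5.** *For every profile $\Lambda$ and every $\varepsilon>0$, there is a network $G$ with profile $\Lambda$ which has a saturating linear code of length one and satisfies*
$$\alpha_{\rm ts}(G)\le\frac{1+\varepsilon}{H(\Lambda)}.$$
*Consequently, $\rho_{\rm ts}(\Lambda)=H(\Lambda)$.*

*Proof.* Use Algorithm 1. Over a field with at least $N$ elements, let every junction decode the streams $x_1,\dots,x_n$ and send an $[N,n]$ Reed–Solomon codeword to its relays. A junction of depth $T$ sends $x_1,\dots,x_\lambda$ to its sink with $\lambda$ edges. This shows that the profile is $\Lambda$ and that a saturating code exists.

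Now fix a mixing code of length one. Walk down from depth $0$, choosing each child uniformly among the $B=\binom Nn$ possibilities. The integer $v-\kappa$ starts below $n$ and never increases. By Lemma 4, while it is positive, it decreases at each step with probability at least $1/B$. Hence the last junction is unsettled with probability at most $(1-B^{-n})^{\lfloor T/n\rfloor}$. Choose $T$ to make this at most $\varepsilon/H(\Lambda)$. The choice does not depend on the code.

Let $u$ be the last junction, and let $d_i$ be the number of streams decoded by its sink with $\lambda_i$ edges. If $d_i>0$, then $\kappa(u)\le\lambda_i$ by Lemma 2. If $u$ is settled, we also have $d_i\le v(u)\le\kappa(u)$.

Put $\theta_i=1/\lambda_i-1/\lambda_{i+1}$ for $i<r$, and $\theta_r=1/\lambda_r$. For settled $u$,
$$\sum_i\theta_id_i\le\kappa(u)\sum_{i:\,\lambda_i\ge\kappa(u)}\theta_i\le1 .$$
For any $u$, the left side is at most $\sum_i\theta_i\lambda_i=H(\Lambda)$. Its expectation is therefore at most $1+\varepsilon$.

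This holds in every period. If time sharing delivers the fraction $\gamma$, averaging over the periods gives $\gamma H(\Lambda)\le1+\varepsilon$. Lemma 1 completes the proof. ∎

**Example 1 (Four relays).** The obstruction already appears for $\Lambda=\{1,2\}$, $T=1$ and only four relays. In a saturating mixing code of length one, the four relay vectors must be pairwise independent. At most two of them are multiples of vectors entering the first junction. By Lemma 2, the child formed from two others has $\kappa\ge2$, so its sink with one edge decodes nothing. Thus no such code exists, although the network is saturated when junctions decode.

## V. Mixing Across Time Periods

Koo and Gill suggest extending stream assignment by adding a time dimension to the network. Packets from different periods can then be combined or exchanged, and this defeats Algorithm 1 completely. Take $L=n$ and multicast $n$ new streams to all junctions in each period. The sink with $\lambda$ edges has room for the $n\lambda$ packets that its junction receives in the first $\lambda$ periods, so $\alpha_{\rm blk}=1$.

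We therefore need a different network. We construct a core on which mixing codes cannot keep clean parts large at many scales. We then combine copies of the core so that a saturating code exists.

---

**Algorithm 2: The core network**

**Require:** Integers $h\ge0$ and $T\ge1$.

1. The gadget $\Gamma_0$ is a single node, which is both its *entry* and its only *port*.
2. For $1\le\ell\le h$, the gadget $\Gamma_\ell$ starts with an entry, which is its port of depth $0$. For each of its ports $u$ of depth less than $T$:
   - Create three copies of $\Gamma_{\ell-1}$, and join $u$ to the entry of each by $2^{\ell-1}$ edges.
   - For every two ports $z,z'$ belonging to different copies among these three, create a *child* of $u$, with $2^{\ell-1}$ incoming edges from each of $z$ and $z'$. The children are the ports of $\Gamma_\ell$ at the next depth.
3. Join $s$ to the entry of $\Gamma_h$ by $2^h$ edges.

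---

A port of a copy of $\Gamma_\ell$ has *level* $\ell$. Every node other than $s$ has exactly one level, and a node of level $\ell$ has $2^\ell$ incoming edges.

**Lemma 6.** *Let $\beta_0,\dots,\beta_h\ge0$. Suppose that a mixing code of length $L$ on the core has $w(u)\ge\beta_\ell2^\ell L$ at every node $u$ of level $\ell$, for all $\ell$. Then*
$$\sum_{\ell=0}^h\beta_\ell\le6\Big(1+\frac hT\Big).$$

*Proof.* Put $\phi_\ell=3+3\ell/T-\frac12\sum_{k<\ell}\beta_k$. We show by induction that every copy of $\Gamma_\ell$ has a port $u$ with
$$3v(u)-w(u)\le2^\ell L\,\phi_\ell. \tag{1}$$
For $\ell=0$, this follows from $v(u)\le L$. Let $\ell\ge1$ and $\delta=2^\ell L/T$.

We first find a port at which little is lost. Start at the entry. At the current port $u$, use the induction hypothesis to choose ports $z_1,z_2,z_3$ satisfying (1) in the three attached copies of $\Gamma_{\ell-1}$. The child $u_{ik}$ formed from $z_i$ and $z_k$ satisfies
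$$\tilde V_{u_{ik}}\subseteq\tilde V_{z_i}+\tilde V_{z_k}\subseteq\tilde V_u .$$
If one of these three children has $\dim\tilde V_{u_{ik}}<\dim\tilde V_u-\delta$, move to it. The dimension at the entry is at most $T\delta$, so we make fewer than $T$ moves. We stop at a port $u$ for which each $\tilde V_{z_i}+\tilde V_{z_k}$, $i\ne k$, has codimension at most $\delta$ in $\tilde V_u$. Write $v,w$ for the values at $u$, and $v_i,w_i$ for those at $z_i$.

Next we choose a common set of coordinates. The matrix with rows $g_p$, for $p$ entering $u$, has rank $v$. It is the product of the matrix with rows $\tilde g_p$ and the matrix with rows $g_\sigma$. Apply the Cauchy–Binet formula to a nonzero $v\times v$ minor. We obtain a set $S\subseteq\Sigma$ of size $v$ such that the $g_\sigma$, $\sigma\in S$, are independent, and $\tilde V_u$ projects onto $K^S$. (If $v=0$, take $S=\emptyset$.)

Let $S_i=\{\sigma\in S:g_\sigma\in V_{z_i}\}$. The vectors indexed by $S$ are independent and lie in $\mathbb F^m$, and $V_{z_i}\subseteq V_u$. Hence
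$$|S_i|\le w_i,\qquad|S_1\cup S_2\cup S_3|\le w. \tag{2}$$

For $i\ne k$, project $\tilde V_{z_i}+\tilde V_{z_k}$ to the coordinates $R=S\setminus(S_i\cup S_k)$. By the choice of $u$ and $S$, the image has dimension at least $|R|-\delta$. By Lemma 3(b), it has dimension at most $(v_i-w_i)+(v_k-w_k)$. Thus
$$|S_i\cup S_k|\ge v-\delta-(v_i-w_i)-(v_k-w_k). \tag{3}$$

Inclusion–exclusion gives
$$|S_1\cup S_2\cup S_3|\ge\sum_{i<k}|S_i\cup S_k|-\sum_i|S_i| .$$
Substituting (2) and (3), and then using the choice of the $z_i$, we obtain
$$\begin{aligned}
3v-w&\le\sum_i(2v_i-w_i)+3\delta\\
&=\tfrac23\sum_i(3v_i-w_i)-\tfrac13\sum_iw_i+3\delta\\
&\le2^\ell L\Big(\phi_{\ell-1}-\frac{\beta_{\ell-1}}2+\frac3T\Big)=2^\ell L\,\phi_\ell .
\end{aligned}$$
This proves (1).

At level $h$ we have $3v-w\ge2w\ge2\beta_h2^hL$. In particular $\phi_h\ge\beta_h/2$, which is the claimed inequality. ∎

Given a profile $\Lambda$, take $h=\lceil\log_2n\rceil$ and $T=24(h+1)$. For $0\le\ell\le h$, let $\Lambda_\ell=\Lambda\cap(2^{\ell-1},2^\ell]$. Let $\mu_\ell=\max\Lambda_\ell$, with $\mu_\ell=0$ if $\Lambda_\ell$ is empty. Call $b,b'\in\{0,1\}^{\{0,\dots,h\}}$ an *$\ell$-pair* if they differ exactly in coordinate $\ell$.

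---

**Algorithm 3: The masked network**

**Require:** A profile $\Lambda$, with $h$ and $T$ as above.

1. Take one copy of the core for each $b\in\{0,1\}^{\{0,\dots,h\}}$. The copies share only the node $s$. Write $u^b$ for node $u$ in copy $b$.
2. For each $\ell$ with $\Lambda_\ell\neq\emptyset$, each core node $u$ of level $\ell$, and each $\ell$-pair $\{b,b'\}$, create a *decoder*. Give it $2^\ell$ incoming edges from each of $u^b$ and $u^{b'}$.
3. For each such decoder and each $\lambda\in\Lambda_\ell$, attach a new sink by $\lambda$ parallel edges.

---

**Lemma 7.** *The masked network has profile $\Lambda$ and a saturating linear code of length one over $\mathbb F_3$.*

*Proof.* The gadget $\Gamma_\ell$ can deliver a vector $Y\in\mathbb F_3^{2^\ell}$ from its entry to all its ports. Each port splits $Y$ into halves $(Y',Y'')$ and sends $Y'+cY''$, for $c=0,1,2$, to its three attached gadgets. By induction, each child receives two of these vectors, and so recovers $Y$.

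Use this code in every copy of the core. When the source sends $Y\in\mathbb F_3^{2^h}$, node $u$ obtains $M_uY$ for a matrix $M_u$ that does not depend on the copy. If $Y$ vanishes outside its first $2^\ell$ coordinates, then $Y''=0$ at every level above $\ell$. Every node of level $\ell$ then obtains exactly those first $2^\ell$ coordinates.

Let $X_\ell=(x_1,\dots,x_{\mu_\ell},0,\dots,0)\in\mathbb F_3^{2^h}$, and send $\sum_\ell b_\ell X_\ell$ into copy $b$. A decoder for an $\ell$-pair subtracts its two inputs and obtains $M_uX_\ell$. It thus knows $x_1,\dots,x_{\mu_\ell}$, and it forwards $x_1,\dots,x_\lambda$ to its sink with $\lambda$ edges. That sink has max-flow exactly $\lambda$ and is saturated. ∎

The subtraction works because the two inputs carry identical contamination. We now show that a mixing code gains only a constant factor from having two copies to read.

**Lemma 8.** *Suppose that a mixing code on the masked network delivers the fraction $\gamma$. Then the core has a mixing code of some length $L'$ with $w(u)\ge\gamma\mu_\ell L'/12$ at every node $u$ of level $\ell$, for all $\ell$.*

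*Proof.* Let the given code have length $L$. Its restriction to copy $b$ is a mixing code on the core. Take three replicas of this restriction, with the same streams and source vectors but with separate packets and indeterminates. Do this for every $b$, using disjoint sets of streams for different $b$. Run all the replicas side by side on one core. This is a mixing code of length $L'=3\cdot2^{h+1}L$.

Fix a node $u$ of level $\ell$ with $\mu_\ell>0$. Let $A_b=V_{u^b}$ in the given code, and let $A_b^1,A_b^2,A_b^3$ be the spans at $u$ in its three replicas. Put $W_b=W(A_b^1+A_b^2+A_b^3)$. Since different $b$ use disjoint streams, the new code has
$$w(u)\ge\sum_b\dim W_b. \tag{4}$$
In estimating a single $W_b$, we identify its streams with those of the given code.

Consider an $\ell$-pair $\{b,b'\}$, and put $U=W(A_b+A_{b'})$ and $k=\dim U$. The sink with $\mu_\ell$ edges behind the corresponding decoder receives only vectors in $A_b+A_{b'}$. Hence $k\ge\gamma\mu_\ell L$. The two copies are fed by disjoint sets of source packets, so Lemma 3(c) gives $U=(A_b\cap U)+(A_{b'}\cap U)$. Writing $a_b=\dim(A_b\cap U)$ and $a_{b'}=\dim(A_{b'}\cap U)$, we get
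$$a_b+a_{b'}\ge k. \tag{5}$$

The space $U$ has a basis in $\mathbb F^m$, and matrix ranks do not change when we rename indeterminates or extend the field. Therefore $\dim(A_b^i\cap U)=a_b$ for $i=1,2,3$. Let $d=\dim(U\cap W_b)$, and consider the map
$$\bigoplus_{i=1}^3(A_b^i\cap U)\longrightarrow U/(U\cap W_b),\qquad(y_1,y_2,y_3)\mapsto y_1+y_2+y_3 .$$
The replicas have separate source packets. By Lemma 3(c), every element of the kernel has all three components in $U\cap W_b$. So $3a_b\le3d+(k-d)$, and
$$\dim W_b\ge d\ge\frac{3a_b-k}{2}.$$
The same holds for $b'$. By (5), $\dim W_b+\dim W_{b'}\ge k/2$.

The $2^h$ $\ell$-pairs partition the copies. Thus (4) gives $w(u)\ge2^{h-1}\gamma\mu_\ell L=\gamma\mu_\ell L'/12$. ∎

**Theorem 9.** *For every profile $\Lambda$, there is a network $G$ with profile $\Lambda$ which has a saturating linear code of length one over $\mathbb F_3$ and satisfies*
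$$\alpha_{\rm blk}(G)\le\frac{150}{H(\Lambda)}.$$
*Consequently, $H(\Lambda)/150\le\rho_{\rm blk}(\Lambda)\le H(\Lambda)$.*

*Proof.* Take the masked network, which has a saturating code by Lemma 7. Suppose that a mixing code delivers the fraction $\gamma$. By Lemma 8, we may apply Lemma 6 with $\beta_\ell=\gamma\mu_\ell/(12\cdot2^\ell)$. This gives
$$\gamma\sum_\ell\frac{\mu_\ell}{2^\ell}\le72\Big(1+\frac hT\Big)\le75 .$$
On the other hand,
$$H(\Lambda)=\sum_\ell\ \sum_{\lambda_i\in\Lambda_\ell}\frac{\lambda_i-\lambda_{i-1}}{\lambda_i}\le\sum_\ell\frac{\mu_\ell}{2^{\ell-1}} .$$
So $\gamma H(\Lambda)\le150$. The upper bound on $\rho_{\rm blk}$ is Lemma 1. ∎

The network in Theorem 9 is fixed before the block length, the field, the number of streams and the precoding are chosen. On this network, no choice of these improves on the time sharing of Lemma 1 by more than a constant factor.

Both theorems also hold for multi-resolution multicast, where each sink must decode an initial segment of the streams. Our saturating codes deliver initial segments. So does the code of Lemma 1, when the streams are ordered by increasing $\lambda_i$. The converses remain valid when the demands are restricted.

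### A. Shortcomings

Our converses use the independence of the coefficients. They do not cover nonlinear precoding, precoding that depends on the realized coefficients, or coefficients matched between nodes. For instance, if the copies in the masked network use the matched code of Lemma 7, the subtraction can be left to the sinks at the cost of half the rate.

Some condition on coefficients is needed for the question to have content. Suppose we required only that no stream present on an input of a node vanish from its outputs. Given any linear code of length $L$, add one packet with a common vector $y$ to every edge reachable from $s$, and replace every other vector $g_p$ on these edges by $g_p+y$. Over a large extension field, we can choose $y$ so that all these vectors have full support. The resulting code has length $L+1$ and obeys the requirement, yet it simulates every cancellation in the original code.

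Finally, the constant $150$ is not optimized, and our networks are very large compared with $n$. We determine the loss in terms of the max-flows, and not in terms of the number of sinks.

## VI. Conclusion

We have measured the rate lost in non-uniform demand networks when intermediate nodes mix with independent random coefficients. For time sharing among scalar codes, the worst-case loss is exactly $H(\Lambda)$. For arbitrary block lengths, it is within a constant factor of $H(\Lambda)$. These losses occur on networks that have saturating scalar linear solutions. In particular, better path selection, additional streams and a time dimension cannot make stream assignment a constant-factor approximation to network coding.

Several questions remain. We do not know the exact value of $\rho_{\rm blk}(\Lambda)$, even for $\Lambda=\{1,2\}$, or whether a logarithmic loss occurs on networks of size polynomial in $n$. It would also be useful to know how much of the loss can be recovered when only a few intermediate nodes are allowed to decode.

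## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[2] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] Y. Cassuto and J. Bruck, "Network coding for non-uniform demands," in *Proc. IEEE ISIT*, 2005.

[4] J. C. Koo and J. T. Gill, III, "Low-complexity non-uniform demand multicast network coding problems," arXiv:0908.2467, 2009.

[5] C. Chekuri, C. Fragouli, and E. Soljanin, "On achievable information rates in single-source non-uniform demand networks," in *Proc. IEEE ISIT*, 2006.

[6] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[7] D. S. Lun, M. Médard, T. Ho, and R. Koetter, "Network coding with a cost criterion," in *Proc. ISITA*, 2004.

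[8] Y. Cui, M. Médard, F. Lai, E. Yeh, D. Leith, K. Duffy, and D. Pandya, "A linear network code construction for general integer connections based on the constraint satisfaction problem," arXiv:1502.06321, 2015.

[9] M. Kim, D. Lucani, X. Shi, F. Zhao, and M. Médard, "Network coding for multi-resolution multicast," arXiv:0908.0497, 2009.

[10] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, 2003.

[11] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[12] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, 1998.

[13] M. Braverman and Z. He, "Undirected multicast network coding gaps via locally decodable codes," arXiv:2510.18737, 2025.
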